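# CUR Algorithm without Fully Observed Rows or Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CUR+ algorithm of Xu, Jin and Zhou recovers an incoherent $n\times n$ matrix of rank $r$ from $O(r\ln r)$ entries per row on average, but it reads some rows and columns in full. We ask how small the *load* can be, that is, the largest number of entries read in any one row or column. For coherence $\mu$, the best previous guarantee is $O(\mu r\ln n)$, from uniform sampling. We show that the optimal load is $\Theta(\mu r)$, with no logarithmic factor, once $n$ exceeds $\mu r$ by a factor of order $\ln^3 r$. It is attained by an adaptive polynomial-time algorithm that passes information along a chain of small CUR decompositions. We also show that no bounded number of sampling rounds can attain it. For bounded coherence and $n$ polynomial in $r$, the optimal load with two rounds is $\Theta(r\ln r)$, and $t$ rounds require load $\Omega(r\ln^{(\lceil t/2\rceil)}r)$, where $\ln^{(i)}$ is the $i$-fold logarithm.

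## 1 Introduction

When a data matrix is collected, each row and column often has its own budget. A worker will label only so many instances, and a tissue sample supports only so many assays. In such cases the relevant cost is the number of observations in the busiest row or column. We call this number the **load**, and we use the word *line* for a row or a column.

Xu, Jin and Zhou [1] proposed CUR+ for applications of this kind. It recovers an incoherent matrix of rank $r$ from $O(nr\ln r)$ entries, so its average cost per line does not depend on $n$. Its load, however, is $n$, because it observes a random set of lines completely. Uniform sampling of entries spreads the work evenly, but needs order $\mu r\ln n$ entries in every line. This suggests two questions. Can the average cost of CUR+ be made a bound for every line? Is its factor $\ln r$ then necessary?

The logarithm comes from coupon collecting. It can take order $\mu r\ln r$ random rows to span the row space. An adaptive algorithm may keep only the useful rows, but it recognizes them by testing all candidates on a set of pivot columns. Those columns then carry load $\mu r\ln r$.

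In this work we remove the logarithm with an algorithm called **Relay CUR**. It builds a chain of small pivot blocks, each of which tests only $O(\mu r)$ candidates. The results are passed down the chain by CUR formulas. These formulas are inexact while the blocks are rank deficient, and the main task is to keep their errors from accumulating. Our results are as follows.

- Relay CUR has load $O(\mu r)$, which is optimal. For bounded $\mu$ it reads $(2+o(1))nr$ entries in total, which matches the number of degrees of freedom.
- Two rounds of sampling achieve load $O(\mu r\ln r)$, and no two-round algorithm does better in order. Thus the average cost of CUR+ is the optimal two-round load.
- For bounded $\mu$, load $O(r)$ requires at least $2\ln^*r-O(1)$ rounds, where $\ln^*$ is the iterated logarithm.

Section 2 reviews related work. Section 3 presents the algorithm and states the results with their exact hypotheses. Section 4 concludes. The paper is theoretical, and all proofs are in the appendix.

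## 2 Related Work

**CUR matrix decomposition.** A matrix of rank $r$ is determined by any rows and columns whose intersection has rank $r$ [2]. Under incoherence these lines can be sampled uniformly [1, 3]. Cai, Huang, Li and Needell [4] point out that full lines are often impractical, and subsample them. Their guarantee uses order $nr^2\ln^2n$ entries. Chains of overlapping submatrices are used in [5, 6], and recovering one line at a time from known lines is used in [13]. We borrow both devices. The chain methods require overlaps of full rank, whereas our difficulty is to construct such overlaps from deficient ones.

**Matrix completion.** Under uniform sampling, order $\mu nr\ln n$ entries are necessary [7], and recent work shows that they suffice for nuclear norm minimization [8, 9]. The resulting load $O(\mu r\ln n)$ is the smallest that we know of in the literature for all incoherent matrices. Adaptive algorithms [10, 11, 12] read fewer entries in total and need weaker incoherence assumptions, but they observe some lines in full. We know of no earlier work that minimizes the load.

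**Rounds of adaptivity.** Iterated logarithms occur in round trade-offs for set disjointness [14] and parallel load balancing [15]. Our lower bound follows the general strategy of eliminating one round at a time, with a construction that is specific to low rank matrices.

## 3 Relay CUR for Matrices with Bounded Load

Let $\mathcal M(n,r,\mu)$ be the set of real $n\times n$ matrices of rank $r$ whose left and right singular vector matrices have all squared row norms at most $\mu r/n$. The parameters $r$ and $\mu$ are known.

An algorithm works in rounds. In each round it chooses a set of entries, as a measurable function of its random bits and the earlier answers, and reads them. Its load is the maximum, over all lines, of the number of entries read in that line *during the whole run*. Reading a row $i$ *on* a column set $B$ means reading $M_{i,B}$.

### 3.1 Relay CUR Algorithm

Given a failure probability $\delta\in(0,1)$, set
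$$k=\lceil\mu r\rceil,\qquad m=\lceil4\ln(110r/\delta)\rceil .$$
Choose uniformly at random $3m^2$ disjoint *reservoirs* of $4km$ rows each. A *batch* is the set of rows obtained by $10k$ independent uniform draws from a reservoir that has not been used before. Column reservoirs and batches are defined in the same way.

**Phase I: the relay.** We build *stations* $h=0,\dots,m^2+m$. Station $h$ consists of a row set $A_h$ and a column set $B_h$, and both are empty for $h\le m$. For $|h-h'|\le1$, the block $A_h\times B_{h'}$ is read as soon as both sets exist. Define the observable quantities
$$W_h=M_{A_h,B_h},\qquad \gamma_h=r-\operatorname{rank}W_h,\qquad \Gamma_{\tau,\ell}=\gamma_\tau+\dots+\gamma_{\tau+\ell}.$$
If row $i$ has been read on $B_\tau$, its *prediction* at a later station $h$ is
$$\widehat M_{i,B_h}=M_{i,B_\tau}\,\big(W_\tau^\dagger M_{A_\tau,B_{\tau+1}}\big)\cdots\big(W_{h-1}^\dagger M_{A_{h-1},B_h}\big).\tag{1}$$
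Computing a prediction requires no further entries.

Each station $h$ also keeps a *draft* $D_h$, an initially empty set of rows that have been read on $B_h$. For $\tau=0,\dots,m^2-1$, step $\tau$ is as follows.

1. Draw two batches $I_0,I_1$ and read them on $B_\tau$.
2. For $\ell=1,\dots,m$ in increasing order, put $h=\tau+\ell$. If $2^\ell\Gamma_{\tau,\ell}>r$, do nothing. Otherwise choose, among the rows still in $I_{\ell\bmod2}$, a maximal set whose predictions at $h$ are linearly independent modulo the row space of $M_{D_h,B_h}$. Move these rows from the batch to $D_h$.
3. Read each row just added to a draft $D_h$ on $B_h$.
4. Draw a third batch $I_2$ and set $A_{\tau+m+1}=D_{\tau+1}\cup I_2$.

The transposed procedure runs at the same time, with its own batches and drafts of columns, and produces $B_{\tau+m+1}$. Each step takes two rounds.

A draft receives candidates from distant stations first and from nearby stations last. In this way the more accurate predictions repair the mistakes made by the less accurate ones.

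**Phase II: growth.** If $\gamma_h>0$ for one of the last $m$ stations, report failure. Otherwise, factor the first of these blocks $W_h$. This fixes a factorization $M=UV^\top$ with $r$ columns, and so assigns a vector in $\mathbb R^r$ to each line. A *basis* is a set of $r$ rows, or of $r$ columns, with independent vectors.

A line that is read on a basis with known vectors is determined by a linear system. The blocks between consecutive stations therefore determine all vectors in the last $m$ stations. This gives $m$ disjoint known bases on each side.

Now partition all rows at random into groups of sizes $4km2^g$, $g=0,1,\dots$, where the last group may be smaller. Do the same for columns. At stage $g$ we have $2^gm$ disjoint known column bases, and we read at most $4k$ rows of group $g$ on each of them. Columns are treated symmetrically. Unless the group is the last one, extract from it $2^{g+1}m$ disjoint bases for the next stage, and report failure if this is impossible. Finally, output $UV^\top$.

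### 3.2 Guarantee for Relay CUR

**Theorem 1 (Recovery with Optimal Load).** *Assume $n\ge12km^3$ and $M\in\mathcal M(n,r,\mu)$. Relay CUR has load at most $91\lceil\mu r\rceil$. It reads at most $2nr+O(k^2m^2)$ entries in at most $2m^2+\log_2n$ rounds, and uses polynomially many arithmetic operations. It returns $M$ with probability at least $1-\delta$, and otherwise reports failure.*

The load depends on neither $n$ nor $\delta$. The next result shows that its order cannot be improved.

**Theorem 2 (Lower Bound for Any Number of Rounds).** *Assume $\mu\ge2$ and $n\ge\mu r$. An algorithm that recovers every matrix in $\mathcal M(n,r,\mu)$ with probability at least $1/2$ has load at least $\mu r/2$.*

We now restrict the number of rounds. Two rounds already remove the dependence on $n$.

**Theorem 3 (Recovery in Two Rounds).** *A two-round algorithm with load at most $6\lceil8k\ln(4r/\delta)\rceil$ recovers every matrix in $\mathcal M(n,r,\mu)$ with probability at least $1-\delta$.*

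**Remark.** Table 1 compares these bounds with earlier ones. Relay CUR improves on the load of uniform sampling by a factor of order $\ln n$. When $n\gg\mu^2rm^2$, its total is also within a factor $1+o(1)$ of the parameter count $r(2n-r)$.

*Table 1. Costs of exact recovery, up to constant factors, for fixed $\delta$ and $r\ge2$.*

| Method | Rounds | Load | Total entries |
|---|---|---|---|
| CUR+ [1] | 1 | $n$ | $\mu nr\ln r$ |
| Uniform sampling [8, 9] | 1 | $\mu r\ln n$ | $\mu nr\ln n$ |
| Adaptive column sampling [11] | many | $n$ | $\mu nr\ln r$ |
| Theorem 3 | 2 | $\mu r\ln r$ | $\mu nr\ln r$ |
| Relay CUR | $\ln^2r+\ln n$ | $\mu r$ | $nr+\mu^2r^2\ln^2r$ |

Our last theorem shows that no fixed number of rounds achieves the load of Relay CUR. We take $\ln^{(i)}r$ to be zero if the iteration reaches a nonpositive number.

**Theorem 4 (Lower Bound for $t$ Rounds).** *Assume $\mu\ge2$, $\lambda\ge1$ and $40\mu r\ln(4r)\le n\le e^{\sqrt r}$. If a $t$-round algorithm with load at most $\lambda\mu r$ recovers every matrix in $\mathcal M(n,r,\mu)$ with probability at least $1/2$, then*
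$$\ln^{(\lceil t/2\rceil)}r<50\,(21\lambda+\ln\mu).$$

**Remark.** For this range of $n$ and $2\le\mu\le r^{1/100}$, Theorems 3 and 4 show that the optimal two-round load is $\Theta(\mu r\ln r)$. For bounded $\mu$ and $\lambda$, Theorem 4 gives $t\ge2\ln^*r-O(1)$. Neither lower bound restricts running time.

## 4 Conclusion

Fully observed lines are not needed for CUR-type recovery. An incoherent matrix can be recovered while reading $O(\mu r)$ entries of each line, and this order is optimal. The factor $\ln r$ of CUR+ is necessary for the load in two rounds, and disappears with enough rounds.

Three questions remain. For bounded $\mu$ and $n$ polynomial in $r$, we only locate the number of rounds needed for optimal load between $\Omega(\ln^*r)$ and $O(\ln^2r)$. Theorem 1 does not cover $n=o(\mu r\ln^3r)$. Finally, our results assume exact low rank and exact arithmetic, and we have not proved a guarantee under noise.

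## A Appendix

We first list the known results that we use, and then prove the four theorems.

### A.1 Supporting Theorems

**Theorem 5** (Matrix Chernoff bound [16, 17]). *Let $X_1,\dots,X_N$ be positive semidefinite $r\times r$ matrices of norm at most $L$. Suppose they are independent, or are sampled uniformly without replacement from a finite family. If $\mathrm E\sum_iX_i\succeq\nu I$, then for $0<\rho<1$,*
$$\Pr\Big\{\lambda_{\min}\Big(\sum_iX_i\Big)\le(1-\rho)\nu\Big\}\le r\,e^{-\rho^2\nu/(2L)}.$$

**Theorem 6** (Edmonds [18]). *A finite family of vectors in $\mathbb R^r$ contains $b$ disjoint bases if and only if every subspace of codimension $c$ omits at least $bc$ of its members. The bases can be found in polynomial time by matroid partitioning.*

**Theorem 7** (McDiarmid [19]). *Let $Z$ be a function of $N$ independent variables that changes by at most $2$ when one variable is changed. Then $\Pr\{Z\le\mathrm EZ-x\}\le e^{-x^2/(2N)}$ for $x>0$.*

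### A.2 Proof of Theorem 1

Write $M=UV^\top$, and let the row vectors $u_i,v_j\in\mathbb R^r$ be the rows of $U$ and $V$. The *deficiency* $\operatorname{def}(S)$ of a set $S$ of rows is the codimension of $\operatorname{span}\{u_i:i\in S\}$.

Call $S$ *spread* if every subspace of codimension $c$ omits $u_i$ for at least $c|S|/(2k)$ indices $i\in S$. Neither notion depends on the factorization. All definitions and statements below apply equally to columns.

**Lemma 1.** *(a) A uniformly random set of $N$ rows is spread with probability at least $1-re^{-N/(8k)}$.*

*(b) If $D$ is a fixed set of rows and $I$ is a batch from a spread reservoir, then $\mathrm E\operatorname{def}(D\cup I)\le\operatorname{def}(D)/128$.*

**Proof.** (a) Choose $U$ with orthonormal columns, so that $\|u_i\|^2\le k/n$. By Theorem 5, with the stated probability,
$$\sum_{i\in S}u_i^\top u_i\succeq\frac N{2n}I.$$
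If $F$ has codimension $c$, this gives $\sum_{i\in S}\operatorname{dist}(u_i,F)^2\ge cN/(2n)$. Each term is at most $k/n$, so at least $cN/(2k)$ terms are nonzero.

(b) When the current deficiency is $c$, the next draw reduces it by one with probability at least $c/(2k)$. Over $10k$ draws, the expectation is therefore multiplied by at most $(1-\frac1{2k})^{10k}\le e^{-5}<1/128$. $\square$

The next lemma shows that prediction errors have small rank.

**Lemma 2.** *For $h=\tau+\ell$ there is an $r\times r$ matrix $\Phi$ such that the prediction (1) equals $u_i\Phi V_{B_h}^\top$ for every $i$. Moreover, the subspace*
$$E=\{x(I-\Phi):x\in\mathbb R^r\}+\{x:xV_{B_h}^\top=0\}$$
*has dimension at most $\Gamma_{\tau,\ell}$.*

**Proof.** Put $\Pi_s=V_{B_s}^\top W_s^\dagger U_{A_s}$. Substituting $M=UV^\top$ in (1) gives the formula with $\Phi=\Pi_\tau\cdots\Pi_{h-1}$.

Since $W_s=U_{A_s}V_{B_s}^\top$, we have $\Pi_s^2=\Pi_s$ and $\operatorname{tr}\Pi_s=\operatorname{rank}W_s$. Hence $\operatorname{rank}(I-\Pi_s)=\gamma_s$. Telescoping gives
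$$\operatorname{rank}(I-\Phi)\le\gamma_\tau+\dots+\gamma_{h-1}.$$
The second summand of $E$ has dimension $r-\operatorname{rank}V_{B_h}\le\gamma_h$. $\square$

For $0\le\ell\le m$, let $c_{\tau,\ell}$ be the deficiency of $D_{\tau+\ell}$ after $\tau$ steps, that is, at the start of step $\tau$.

**Lemma 3.** *Every draft has at most $2r$ members. Moreover, fix $1\le\ell\le m$. Let $D$ be the draft $D_{\tau+\ell}$ at the start of step $\tau$, and let $I$ be the batch $I_{\ell\bmod2}$ as originally drawn. Then*
$$c_{\tau+1,\ell-1}\le\operatorname{def}(D\cup I)+\sum_{\substack{1\le\ell'<\ell\\ \ell'\equiv\ell\ (\mathrm{mod}\ 2)}}c_{\tau,\ell'}+2^\ell\Gamma_{\tau,\ell}.\tag{2}$$

**Proof.** If $2^\ell\Gamma_{\tau,\ell}>r$, no row is added and (2) is trivial.

Otherwise, let $S$ be the selected set, and let $F$ and $F'$ be the spans of the vectors of $D$ and $D\cup S$. The selected predictions are independent modulo $FV_{B_h}^\top$. Hence the vectors $u_i\Phi$, $i\in S$, are independent modulo $F$. They also lie in $F'+E$, where $E$ is as in Lemma 2. It follows that
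$$|S|\le c_{\tau,\ell},\qquad |S|\le\dim F'-\dim F+\Gamma_{\tau,\ell}.\tag{3}$$

A given draft meets each value of $\ell$ at most once, and it receives rows only when $\Gamma_{\tau,\ell}\le2^{-\ell}r$. Summing the second inequality of (3) bounds its size by $r+\sum_{\ell\ge1}2^{-\ell}r=2r$.

Let $I'\subseteq I$ be the rows that are still available at iteration $\ell$. By the first inequality of (3), applied to the earlier iterations, $|I\setminus I'|$ is at most the sum in (2).

By maximality of $S$, the prediction of every $i\in I'$ lies in the span of $FV_{B_h}^\top$ and the selected predictions. Thus $u_i\Phi\in F'+E$, and so $u_i\in F'+E$. Therefore
$$\operatorname{codim}F'\le\operatorname{def}(D\cup I')+\dim E\le\operatorname{def}(D\cup I)+|I\setminus I'|+\Gamma_{\tau,\ell},$$
which implies (2). $\square$

The sum in (2) is the cost of sharing a batch among drafts. Because two batches alternate, the sum has no term with $\ell'=\ell-1$. This allows the recursion to contract.

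**Lemma 4.** *Condition on the reservoirs, and assume they are all spread. Let $w_\tau=2r\,2^{-\tau/m}$. For $0\le\tau\le m^2$,*
$$\mathrm E\gamma_h\le w_h\quad(h\le\tau+m),\qquad \mathrm Ec_{\tau,\ell}\le32\cdot4^\ell w_\tau\quad(0\le\ell\le m).$$

**Proof.** We use induction on $\tau$, treating row and column drafts together. For $\tau=0$, all the quantities on the left are at most $r$ and all the bounds are at least $r$.

Assume the claim for some $\tau<m^2$, and let $1\le\ell\le m$. Then $2^\ell\,\mathrm E\Gamma_{\tau,\ell}\le2^\ell(\ell+1)w_\tau\le4^\ell w_\tau$. In (2), the batch $I$ is independent of $D$. By Lemma 1(b) and the induction hypothesis,
$$\mathrm Ec_{\tau+1,\ell-1}\le32\cdot4^{\ell-1}w_\tau\Big(\frac1{32}+\frac4{15}+\frac18\Big)\le32\cdot4^{\ell-1}w_{\tau+1}.$$
The last inequality holds because the bracket is less than $1/2$ and $w_{\tau+1}\ge w_\tau/2$.

For the new draft, $c_{\tau+1,m}=r\le32\cdot4^mw_{\tau+1}$, since $w_{\tau+1}\ge2r2^{-m}$.

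It remains to treat the new station $h=\tau+m+1$. Sylvester's rank inequality gives $\gamma_h\le\operatorname{def}(A_h)+\operatorname{def}(B_h)$. Each of these two sets is a finished draft together with an independent batch. By Lemma 1(b),
$$\mathrm E\gamma_h\le2\cdot\frac{32w_{\tau+1}}{128}=w_h.\qquad\square$$

We can now prove the theorem.

*Probability of success.* By Lemma 1(a), the $6m^2$ reservoirs are all spread except with probability $6m^2re^{-m/2}$. Given this, Lemma 4 and Markov's inequality show that the last $m$ stations all have $\gamma_h=0$ except with probability $2mr2^{-m}$.

The complete groups of Phase II are all spread except with probability $2\sum_{g\ge0}re^{-2^gm/2}\le4re^{-m/2}$. By Theorem 6, a spread group of size $4km2^g$ contains $2^{g+1}m$ disjoint bases.

Since $m^2e^{-m/4}<9$, the total failure probability is at most
$$12m^2re^{-m/2}\le110re^{-m/4}\le\delta.$$
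If failure is not reported, every vector is obtained from a nonsingular linear system, so the output is $M$.

*Load.* By Lemma 3, $|A_h|,|B_h|\le12k$. A row belongs to at most one batch, one draft and one station. In Phase I it is read on at most

- $12k$ columns as a member of a batch, and $12k$ as a member of a draft;
- $36k$ columns in the three blocks of its station;
- $20k$ columns of the two column batches tested at its station;
- $2k$ columns of the column draft kept at its station.

These add up to $82k$. In Phase II the row is read on one basis. It also serves in at most two bases, one from a station and one from its group. This adds at most $r+8k\le9k$. The same count applies to columns.

*Other costs.* Phase I involves at most $30km^2$ rows, so it reads $O(k^2m^2)$ entries, in $2m^2$ rounds. Phase II reads at most $2nr$ entries in at most $\log_2n$ rounds. All computations are linear algebra or applications of Theorem 6. $\square$

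### A.3 Proof of Theorem 2

In both lower bounds we draw $M$ at random and fix the random bits of the algorithm. We may assume that the algorithm respects its limits on load and rounds for every input, by stopping it otherwise.

**Lemma 5.** *Let $g$ be a random vector with a density, and let $M=M_0+L(g)$ with $M_0$ fixed and $L$ linear. Call a set $\Omega$ of entries ambiguous if some nonzero matrix $L(w)$ vanishes on $\Omega$. The event that a deterministic algorithm reads an ambiguous set and outputs $M$ has probability zero.*

**Proof.** Fix an ambiguous $\Omega$ and a corresponding $w$. Suppose the algorithm reads exactly $\Omega$ at $g$. At every point $g+xw$ it receives the same answers and returns the same matrix, which is correct for at most one $x$. By Fubini's theorem, the set of $g$ at which it reads $\Omega$ and is correct is null. There are finitely many sets $\Omega$. $\square$

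Let $b=\lceil n/(\mu r)\rceil\le2n/(\mu r)$. Since $\mu\ge2$, we can fix $r$ disjoint classes of $b$ columns each.

Take an $n\times r$ matr`ix with orthonormal columns and equal row norms, for example a real harmonic frame. Let $X$ be uniform in a small ball around it. Set $M_{ij}=X_{ix}$ if column $j$ is in class $x$, and let all other columns be zero. If the ball is small enough, then $M\in\mathcal M(n,r,\mu)$.

If the load is less than $\mu r/2\le n/b$, fewer than $n$ entries are read in each class. Some coefficient $X_{ix}$ is then never seen. By Lemma 5, the algorithm succeeds with probability zero. $\square$

### A.4 Proof of Theorem 3

Let $N=\lceil8k\ln(4r/\delta)\rceil$. If $n<N$, read the whole matrix. Otherwise, split the rows and the columns at random into $\lfloor n/N\rfloor$ groups each, of sizes between $N$ and $2N$.

In the first round, read the diagonal blocks, and call a block *good* if it has rank $r$. A nonempty spread set spans $\mathbb R^r$. By Lemma 1(a), each block is therefore good with probability at least $1-\delta/2$. By Markov's inequality, at least half of the blocks are good with probability at least $1-\delta$. If not, report failure.

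In the second round, order the good blocks and read the rows of each on the columns of its predecessor. Match every other block with a distinct good block, and read the two off-diagonal blocks between them. The load is at most $6N$.

Factoring the first good block and following the chain determines the vectors of all good blocks. These in turn determine the vectors of the remaining blocks. $\square$

### A.5 Proof of Theorem 4

Put $\Delta=\lambda\mu r$, $a=21\lambda+\ln\mu$ and $T=\lceil t/2\rceil$. Suppose, for a contradiction, that $\ln^{(T)}r\ge50a$. Then $\ln r\ge1050$ and $t\le2\ln r$.

We construct a random matrix with $t$ layers, in which layer $s$ conceals layer $s+1$ during the first $s$ rounds. After $t$ rounds, part of the last layer is still undetermined.

#### A.5.1 The hard distribution

Define $\pi_{-1}=\pi_0=1$ and
$$\pi_s=\pi_{s-1}^2e^{-a/\pi_{s-2}},\qquad r_s=\Big\lfloor\frac{\pi_{s-1}^2r}{24}\Big\rfloor,\qquad p_s=\frac8{\mu r\,\pi_{s-2}} .$$
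Note that $\pi_s\le\pi_{s-1}/2$ for $s\ge1$.

Let $y_i=1/\pi_{2i}$. Two steps of the recursion give $y_{i+1}\le y_i^4e^{3ay_i}\le e^{4ay_i}$. As $50a\le e^a$, the numbers $b_i=50ay_i$ satisfy $b_{i+1}\le e^{b_i/10}$. From $b_0\le\ln^{(T)}r$ we get $b_{T-1}\le\ln r$, and hence $b_T\le r^{1/10}$. Thus, for $1\le s\le t$,
$$\pi_s\ge r^{-1/10},\qquad r_s\ge\pi_{s-1}^2r/48,\qquad p_s\le r_sp_s\le1/6.\tag{4}$$

Each line receives a vector in $\mathbb R^{r_s}$ for every $s=0,\dots,t$, where $r_0=r-\sum_{s=1}^tr_s$. Layer $0$ only brings the rank up to $r$. In it, each line receives a vector of independent random signs.

Let $P_{-1}$ be the set of all rows and $P_0$ the set of all columns. For $s=1,\dots,t$, fix an $n\times r_s$ matrix whose square submatrices are all nonsingular, such as a Cauchy matrix. Scale it so that its rows $f_{s,q}$ satisfy $\|f_{s,q}\|^2\le2^{-s}$. Layer $s$ is generated as follows, with all choices independent and all signs uniform.

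- **Assignment.** Each line $q\in P_{s-2}$ has exactly one of the following outcomes.
  - For each $x\in\{1,\dots,r_s\}$, with probability $p_s$ it gets the *label* $x$ and the vector $\pm\sqrt{\mu r/8}\,e_x$.
  - With probability $\pi_s/\pi_{s-2}$ it joins the set $P_s$ and gets the vector $\pm f_{s,q}$.
  - Otherwise it gets the zero vector.
- **Values.** Each line $i\in P_{s-1}$ gets a vector $g_{s,i}$ whose coordinates are uniform on $[-\sqrt{3/\pi_{s-1}},\sqrt{3/\pi_{s-1}}]$.

All other lines get the zero vector in layer $s$.

The sets $P_s$ consist alternately of rows and of columns. A line on the appropriate side lies in $P_s$ with probability $\pi_s$.

Let $M^{(s)}$ be the matrix of inner products between the row vectors and the column vectors of layer $s$. For a small $\theta>0$, to be chosen below, put
$$M_{\le s}=\sum_{i=0}^s\theta^iM^{(i)},\qquad M=M_{\le t}.$$

**Lemma 6.** *With probability at least $1/2$, we have $M\in\mathcal M(n,r,\mu)$.*

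**Proof.** Let $u_i\in\mathbb R^r$ be the concatenation of the vectors of row $i$. These vectors are independent across rows. Given the assignments, the parts of $u_i$ are independent and symmetric. By the choice of scalings, each part has second moment matrix at least $I$. Hence $\mathrm E\,u_i^\top u_i\succeq I$.

A line receives at most one label over all layers. Consequently
$$\|u_i\|^2\le r+\frac{\mu r}8+\sum_{s\ge1}\frac{3r_s}{\pi_{s-1}}+1\le\frac{5r}4+\frac{\mu r}8+1\le0.8\,\mu r .$$
By Theorem 5, $\sum_iu_i^\top u_i\succeq0.8\,nI$ except with probability $re^{-n/(40\mu r)}\le1/4$. In that case the row factor has rank $r$, and its leverage scores are at most $\mu r/n$.

The same holds for the column factor. The weights $\theta^s$ do not change the row space or the column space. $\square$

#### A.5.2 Eliminating one round at a time

Let $\Omega$ be a set of entries. Two lines are *neighbors* if they cross at an entry of $\Omega$.

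For $i\in P_{s-1}$, let $Z_i$ be the number of labels of layer $s$ that no neighbor of $i$ carries. Let $Y_i$ be the number of neighbors of $i$ in $P_s$. Call $\Omega$ *$s$-blind* if $Z_i>Y_i$ for all $i\in P_{s-1}$.

**Lemma 7.** *Suppose $\Omega$ has load at most $\Delta$ and depends only on layers $0,\dots,s-1$. Then $\Omega$ is $s$-blind except with probability $\eta=ne^{-r^{4/5}}$.*

**Proof.** Condition on the earlier layers. Fix $i\in P_{s-1}$, and put $x=1/\pi_{s-2}\ge1$. Then $\mathrm EY_i\le\Delta x\pi_s$. By (4),
$$\mathrm EZ_i\ge r_s(1-p_s)^\Delta\ge\frac{\pi_{s-1}^2r}{48}e^{-16\lambda x}\ge2\Delta x\pi_s .$$
The last inequality is equivalent to $96\lambda\mu x\le\mu^xe^{5\lambda x}$, which holds because $\lambda,x\ge1$.

Thus $\mathrm E(Z_i-Y_i)\ge\Delta r^{-1/10}$. The variable $Z_i-Y_i$ depends on at most $\Delta$ independent assignments, and changing one of them changes it by at most $2$. Since $\Delta\ge2r$, Theorem 7 gives
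$$\Pr\{Z_i\le Y_i\}\le\exp(-\Delta r^{-1/5}/2)\le e^{-r^{4/5}}.$$
A union bound over $i$ completes the proof. $\square$

Let $\mathrm{Tr}_s(X)$ be the transcript of the first $s$ rounds on input $X$. Let $\mathcal B_s$ be the event that the set of entries read in the first $s$ rounds on $M_{\le s}$ is $s$-blind.

**Lemma 8.** *Let $1\le s<t$, and let $\omega$ comprise all the randomness of the construction except the values $g=(g_{s,i})_i$ of layer $s$. The total variation distance between*
$$\big(\omega,\mathrm{Tr}_s(M_{\le s})\big)\quad\text{and}\quad\big(\omega,\mathrm{Tr}_s(M_{\le s+1})\big)$$
*is at most $\Pr(\mathcal B_s^c)+C\theta$. Here $C$ depends on neither $\theta$ nor the algorithm.*

**Proof.** Fix $\omega$. Then $g$ is uniform on a cube $Q$, the matrix $M^{(s)}=M^{(s)}(g)$ is linear in $g$, and all other layers are fixed.

We first show that for every $s$-blind $\Omega$ there is a vector $w_\Omega$ with
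$$M^{(s)}(w_\Omega)=M^{(s+1)}\quad\text{on }\Omega.\tag{5}$$
The matrix $M^{(s+1)}$ is supported on the crossings of $P_{s-1}$ with $P_s$. For each $i\in P_{s-1}$, we choose the part $w_i$ of $w_\Omega$ to be supported on the $Z_i$ labels that $i$ does not see. Then (5) holds, with both sides zero, at all neighbors of $i$ outside $P_s$.

The neighbors in $P_s$ impose $Y_i<Z_i$ linear equations. Up to signs, their coefficient matrix is a submatrix of $(f_{s,q})_q$, so it has full row rank. This proves (5). There are finitely many such submatrices and the entries of $M^{(s+1)}$ are bounded. Hence $w_\Omega$ can be chosen with norm bounded uniformly in $\omega$, $\Omega$ and $\theta$.

Let $\Omega(g)$ be the set read in the first $s$ rounds on $M_{\le s}(g)$. When it is $s$-blind, define
$$\Psi(g)=g-\theta w_{\Omega(g)}.$$
By (5), $M_{\le s+1}(\Psi(g))$ agrees with $M_{\le s}(g)$ on $\Omega(g)$. The two inputs therefore give the same transcript.

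In particular, $\Psi(g)$ determines $\Omega(g)$, and hence determines $g$. So $\Psi$ is injective. It is a translation on each of finitely many measurable pieces, and so it preserves volume.

Finally, $\Psi(g)\in Q$ unless $g$ is within distance $O(\theta)$ of the boundary of $Q$. Pairing $g$ with $\Psi(g)$ thus couples the two transcripts so that they agree except with probability $\Pr(\mathcal B_s^c\mid\omega)+C\theta$. Average over $\omega$. $\square$

We now complete the proof of Theorem 4. The first round does not depend on the input, so Lemma 7 gives $\Pr(\mathcal B_1^c)\le\eta$.

The transcript of $s$ rounds determines the entries read in $s+1$ rounds. Hence $\mathcal B_{s+1}$ is determined by $\omega$ and $\mathrm{Tr}_s(M_{\le s+1})$. If we replace this transcript by $\mathrm{Tr}_s(M_{\le s})$, the entries depend only on layers $0,\dots,s$, and Lemma 7 applies. By Lemma 8,
$$\Pr(\mathcal B_{s+1}^c)\le\Pr(\mathcal B_s^c)+\eta+C\theta .$$
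Since $n\le e^{\sqrt r}$ and $t\le2\ln r$, a sufficiently small $\theta$ gives $\Pr(\mathcal B_t^c)\le t(\eta+C\theta)<1/4$.

Now fix everything except the values of layer $t$. The matrix $M$ can have rank $r$ only if $P_{t-1}$ is nonempty and the layer-$t$ vectors of $P_{t-2}$ span $\mathbb R^{r_t}$. Assume that both conditions hold.

Let $\Omega$ be $t$-blind and let $i\in P_{t-1}$. Because $Z_i>Y_i$, some nonzero vector supported on the labels unseen by $i$ is orthogonal to the layer-$t$ vectors of all neighbors of $i$. Adding it to $g_{t,i}$ changes $M$ but changes no entry in $\Omega$. So every $t$-blind set is ambiguous.

By Lemma 5, the probability that $M\in\mathcal M(n,r,\mu)$ and the algorithm is correct is at most $\Pr(\mathcal B_t^c)<1/4$. This bound holds for every choice of the random bits. On the other hand, Lemma 6 and the assumed guarantee make this probability at least $1/4$, a contradiction. $\square$
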